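# A short proof of the generic Kuratowski continuity of efficient sets in linear vector semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Todorov's two theorems on generic Kuratowski continuity in linear vector semi-infinite optimization in $R^N$. The first concerns the efficient set when the objectives vary and the constraints are fixed, have rank $N$, satisfy the Slater condition and define a set with Wegmann's property $(P^*)$. The second concerns the weakly efficient set when all data vary and the compact index set has at least $N$ points. Both follow from one chain of inclusions, which squeezes the efficient sets between weakly efficient sets of nearby problems. No rank condition on the objectives is needed. As a supplement, in the setting of the second theorem, we obtain generic continuity of the efficient set as well.

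**KEY WORDS** Linear vector semi-infinite optimization, efficient points, Kuratowski convergence, Baire category, well-posedness.

## 1 Introduction

Todorov [1] proved that most solvable linear vector semi-infinite problems, in the sense of Baire category, are well-posed with respect to Kuratowski convergence. His Theorem 3.6 treats efficient points under fixed constraints of a suitable kind. His Theorem 3.8 treats weakly efficient points under perturbation of all data. We first fix the notation.

Let $T$ be a compact Hausdorff space. A *problem* is a triple
$$\sigma=(B,b,P)\in\Theta=C(T)^N\times C(T)\times R^{N\times l},$$
where $P=(p_1,\dots,p_l)$ acts by $Px=(\langle p_1,x\rangle,\dots,\langle p_l,x\rangle)$. With the supremum norms, $\Theta$ is a Banach space. The feasible set is
$$Z(\sigma)=\{x\in R^N:\ \langle B(t),x\rangle\le b(t)\ \text{for all } t\in T\}.$$
The inequalities $\le$ and $<$ between vectors are meant in every coordinate, and $Bd\le0$ means that $\langle B(t),d\rangle\le 0$ for all $t$. The *rank* of $B$ is the dimension of the span of $B(T)$. A *Slater point* satisfies all constraints strictly, and the *Slater condition* says that such a point exists. As $T$ is compact, a Slater point of $\sigma$ is a Slater point of all nearby problems.

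**Definition 1.1** We say that $y$ *dominates* $x$ if $Py\le Px$ and $Py\ne Px$. A feasible point $x$ is *efficient* if no feasible point dominates it, and *weakly efficient* if no feasible $y$ satisfies $Py<Px$.

These points form the sets $F(\sigma)\subset FW(\sigma)$. We put
$$L_M=\{\sigma:F(\sigma)\neq\emptyset\},\qquad L_W=\{\sigma:FW(\sigma)\neq\emptyset\}.$$

**Definition 1.2** For sets $A_n\subset R^N$, the set $\operatorname{Li}A_n$ consists of the limits of sequences with $x_n\in A_n$ for all large $n$. The set $\operatorname{Ls}A_n$ consists of the limits of sequences $x_k\in A_{n_k}$, where $n_1<n_2<\cdots$. If the two sets agree, their common value is denoted by $\lim A_n$. A mapping $G$ is *Kuratowski continuous* at $\sigma$ if $\lim G(\sigma_n)=G(\sigma)$ whenever $\sigma_n\to\sigma$.

**Definition 1.3** (Wegmann [2]) A set $Z$ has *property* $(P^*)$ if, for all $x,y\in Z$ and all $v\in Z$ close enough to $x$, there is $\alpha>0$ with $v+\alpha(y-x)\in Z$.

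The proof in [1] truncates the solution mappings to balls and imports two separate semi-continuity theorems, one for $F$ and one for $FW$. It applies Fort's theorem [3] on each ball and then glues the resulting residual sets. It also imports the density of the stably solvable problems. The truncation can be avoided by the Kuratowski–Fort principle for closed-valued mappings ([4], [5, Theorem 5.55]). That shortcut still needs a lower semi-continuity theorem for $F$, which in [1] requires $\operatorname{rank}P=N$.

Our argument needs no such theorem. Adding a small multiple of the sum of the objectives to each objective gives a problem whose weakly efficient points are efficient for the original one. Hence, wherever $FW$ is continuous, the efficient sets of nearby problems are forced to converge too. The category argument is used only for $FW$, and one density lemma serves both theorems.

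Several ingredients are old. The category argument is that of Kuratowski and Fort, and it was applied to weakly efficient sets by Yu [6] and Luo [7]. The modification of the objectives is a form of Henig's dilation of the ordering cone [8]; see Dempe, Eichfelder and Fliege [9] on linear combinations of objectives. Lemmas 2.2 and 2.5 are standard in stability theory (compare [10]). Lemma 2.3 is Lemma 2.9 of [1], and Lemma 2.6 takes the place of Theorem 2.1 there. The step we have not found in earlier work is the squeeze (2) below.

Section 2 proves all the lemmas. Section 3 derives the two theorems and ends with a supplement on a question left open in [1]. The main proof uses only Baire's theorem, Urysohn's lemma and elementary convexity in $R^N$.

## 2 Some properties of efficient and weakly efficient points

For $\varepsilon>0$, let $\sigma^\varepsilon$ be the problem obtained from $\sigma$ by replacing each $p_j$ with $p_j+\varepsilon(p_1+\dots+p_l)$.

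**Lemma 2.1** $FW(\sigma^\varepsilon)\subset F(\sigma)$.

Proof: If $y$ dominates $x$ in $\sigma$, then every $\langle p_j,y-x\rangle$ is nonpositive and their sum is negative. So every objective of $\sigma^\varepsilon$ is strictly smaller at $y$ than at $x$. $\diamond$

**Lemma 2.2** *If $\sigma$ satisfies the Slater condition and $\sigma_n\to\sigma$, then $\operatorname{Ls}FW(\sigma_n)\subset FW(\sigma)$.*

Proof: Passing to a subsequence, let $x_n\in FW(\sigma_n)$ and $x_n\to x$. Then $x\in Z(\sigma)$. Suppose that $Py<Px$ for some $y\in Z(\sigma)$. Moving $y$ slightly towards a Slater point, we may assume that $y$ is itself a Slater point. For large $n$ we then have $y\in Z(\sigma_n)$ and $P_ny<P_nx_n$, a contradiction. $\diamond$

**Lemma 2.3** *If $Z(\sigma)$ has property $(P^*)$, then $F(\sigma)$ is closed.*

Proof: If a feasible $y$ dominates a feasible $x$, then each feasible $v$ near $x$ is dominated by a feasible point $v+\alpha(y-x)$. Thus the complement of $F(\sigma)$ is relatively open in the closed set $Z(\sigma)$. $\diamond$

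We treat two parameter spaces at once. From now on, $X$ is one of the following complete metric spaces:

1. $X=\{(B,b)\}\times R^{N\times l}$, where $(B,b)$ is fixed, satisfies the Slater condition and has $\operatorname{rank}B=N$;
2. $X=\Theta$, where $T$ has at least $N$ points.

**Definition 2.4** A problem is *regular* if it satisfies the Slater condition, $\operatorname{rank}B=N$, and no $d\ne0$ satisfies both $Bd\le0$ and $Pd\le0$. We write $U$ for the set of regular problems in $X$.

**Lemma 2.5** *The set $U$ is open in $X$ and contained in $L_M$.*

Proof: The first two conditions of regularity are open. So is the third, by compactness of the unit sphere.

Let $\sigma\in U$ and $x_0\in Z(\sigma)$. The closed convex set $S=\{x\in Z(\sigma):Px\le Px_0\}$ contains no ray, by the third condition, and so it is compact. A minimizer of $\langle p_1+\dots+p_l,\cdot\rangle$ on $S$ is efficient, because a feasible point dominating it would lie in $S$ and give a smaller value. $\diamond$

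**Lemma 2.6** *The set $U$ is dense in $X\cap L_W$.*

Proof: Let $\sigma=(B,b,P)\in X$ and $x\in FW(\sigma)$. Consider the convex set
$$D(B)=\operatorname{conv}\{p_1,\dots,p_l\}+\operatorname{cone}B(T),$$
where cone denotes the set of finite nonnegative combinations. Its closure contains $0$. Otherwise separation gives $d$ with $\langle w,d\rangle<0$ for all $w\in D(B)$. Then $Pd<0$ and $Bd\le0$, so the point $x+d$ contradicts the weak efficiency of $x$.

Next, there are pairs $(B',b')$ arbitrarily close to $(B,b)$ which satisfy the Slater condition, have $\operatorname{rank}B'=N$, and give $(B',b',P)\in X$. In case 1, take $(B,b)$ itself. In case 2, Urysohn's lemma gives a continuous $\varphi:T\to R^N$ sending $N$ distinct points $t_i$ to the standard basis vectors $e_i$. Put
$$B'=B+\varepsilon\varphi,\qquad b'=b+\varepsilon\langle\varphi,x\rangle+\varepsilon .$$
Then $x$ is a Slater point, and the vectors $B(t_i)+\varepsilon e_i$ are linearly independent for all but finitely many $\varepsilon>0$.

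Fix $\delta>0$. The set $D(B)$ meets the open $\delta$-ball about $0$. A point of the intersection involves only finitely many values of $B$, so we can choose $(B',b')$ as above, within $\delta$ of $(B,b)$, such that $D(B')$ also meets this ball. Since $\operatorname{rank}B'=N$, the convex set $D(B')$ has interior points, and they are dense in it. Choose an interior point $v$ with $\|v\|<\delta$.

The problem $(B',b',(p_1-v,\dots,p_l-v))$ belongs to $X$ and is regular. Indeed, if $B'd\le0$ and $\langle p_j-v,d\rangle\le0$ for all $j$, then $\langle w-v,d\rangle\le0$ for all $w\in D(B')$. As $v$ is an interior point, $d=0$. Since $\delta$ was arbitrary, the lemma follows. $\diamond$

## 3 Generic Kuratowski continuity

**Theorem 3.1** *Let $X$ be as in case 1 or case 2. There is a $G_\delta$ set $M\subset U$, dense in $X\cap L_W$, such that for every $\sigma\in M$ and every sequence $\sigma_n\to\sigma$ in $X$,*
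$$\lim F(\sigma_n)=\lim FW(\sigma_n)=FW(\sigma)=\overline{F(\sigma)}.$$

Proof: For each closed ball $K\subset R^N$ with rational centre and radius, put
$$C_K=\{\sigma\in U: FW(\sigma)\cap K\ne\emptyset\}.$$
By Lemma 2.2 and the compactness of $K$, this set is closed in $U$. Its boundary in $U$ is therefore closed and nowhere dense. Let $M$ be $U$ with these countably many boundaries removed. Since $U$ is open in $X$, the set $M$ is a $G_\delta$, and Baire's theorem makes it dense in $U$. By Lemma 2.6 it is dense in $X\cap L_W$.

Let $\sigma\in M$ and $x\in FW(\sigma)$. For every $K\ni x$, the problem $\sigma$ lies in $C_K$ and not on its boundary. Hence $FW(\tau)$ meets $K$ for all $\tau\in X$ near $\sigma$. As $K$ can be arbitrarily small,
$$FW(\sigma)\subset\operatorname{Li}FW(\tau_n)\quad\text{whenever }\tau_n\to\sigma\text{ in }X.\tag{1}$$

Now let $\sigma_n\to\sigma$ in $X$. The problems $\tau_n=(\sigma_n)^{1/n}$ also lie in $X$ and tend to $\sigma$. Using in turn (1), Lemma 2.1, the inclusion $F\subset FW$ and Lemma 2.2, we obtain
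$$FW(\sigma)\subset\operatorname{Li}FW(\tau_n)\subset\operatorname{Li}F(\sigma_n)\subset\operatorname{Ls}FW(\sigma_n)\subset FW(\sigma).\tag{2}$$
The lower and upper limits of both $F(\sigma_n)$ and $FW(\sigma_n)$ lie between the third and fourth terms, so all of them equal $FW(\sigma)$. The constant sequence $\sigma_n=\sigma$ gives $\overline{F(\sigma)}=FW(\sigma)$. $\diamond$

Both theorems of [1] now follow at once.

**Theorem 3.2** ([1, Theorem 3.6]) *Fix $(B,b)$ satisfying the Slater condition, with $\operatorname{rank}B=N$ and with a feasible set having property $(P^*)$. Let $A=\{P:F(P)\neq\emptyset\}$. There is a dense $G_\delta$ subset of $A$ at each point of which $P\mapsto F(P)$ is Kuratowski continuous and $F(P)=FW(P)$.*

Proof: Apply Theorem 3.1 in case 1. By Lemma 2.5, $M\subset A\subset X\cap L_W$, so $M$ is a dense $G_\delta$ subset of $A$. By Lemma 2.3, $\overline{F(P)}=F(P)$. $\diamond$

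**Remark:** The Slater condition and $\operatorname{rank}B=N$ are standing assumptions for this theorem in [1], the former in the equivalent form of stable feasibility. The further assumptions made there, $l\ge N$ and $\operatorname{rank}P=N$, have not been used. If they are imposed, one intersects $M$ and $A$ with the open set $\{P:\operatorname{rank}P=N\}$.

**Theorem 3.3** ([1, Theorem 3.8]) *Let $T$ have at least $N$ points. There is a dense $G_\delta$ subset of $L_W$ at each point of which $FW$, as a mapping on $\Theta$, is Kuratowski continuous.*

Proof: This is contained in Theorem 3.1, case 2. $\diamond$

This completes the proof of the main results. The last paragraph of [1] leaves open the Kuratowski continuity of $F$ when the constraints vary as well. We add a generic answer. It uses polyhedral approximation, an idea taken from Theorems 2.10 and 2.13 of [1], where $T$ is built from cubes.

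**Theorem 3.4** *Let $T$ have at least $N$ points. There is a $G_\delta$ subset of $L_M$, dense in $L_W$, at each point of which $F=FW$ and both mappings on $\Theta$ are Kuratowski continuous.*

Proof: Take $X=\Theta$. For $k=1,2,\dots$, let $E_k$ be the set of $\sigma\in U$ for which there are $x\in FW(\sigma)$ and $y\in Z(\sigma)$ with
$$\|x\|,\|y\|\le k,\qquad Py\le Px,\qquad \sum_j\langle p_j,x-y\rangle\ge 1/k.$$
By Lemma 2.2 and compactness, $E_k$ is closed in $U$. A problem in $U$ satisfies $F=FW$ exactly when it lies in no $E_k$. It suffices to show that such problems are dense in $U$. Each $E_k$ is then nowhere dense, and by Baire's theorem and Theorem 3.1 the set $M\setminus\bigcup_kE_k$ has the required properties.

Let $(B,b,P)\in U$ and $\varepsilon>0$. Cover $T$ by open sets $V_1,\dots,V_m$, on each of which $(B,b)$ oscillates by less than $\varepsilon$, and none of which is redundant. Choose $t_i\in V_i$ outside the other sets, and a partition of unity $(\psi_i)$ subordinate to the cover. Then $\psi_i(t_i)=1$. The pair
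$$(B',b')=\sum_i\psi_i\cdot(B(t_i),b(t_i))$$
is within $\varepsilon$ of $(B,b)$, so $(B',b',P)\in U$ when $\varepsilon$ is small. Its feasible set is the polyhedron defined by the constraints at $t_1,\dots,t_m$.

A polyhedron has property $(P^*)$. Indeed, for feasible $x,y$ and feasible $v$ near $x$, each defining inequality active at $v$ is active at $x$, and so its left side does not increase in the direction $y-x$. Theorem 3.2 now gives $P'$ arbitrarily close to $P$ such that $F=FW$ at $(B',b',P')$. $\diamond$

Property $(P^*)$ enters Theorem 3.2 only to make $F(P)$ closed. Without it, Theorem 3.1 still gives generic convergence of the efficient sets to $\overline{F(P)}$ for fixed constraints of rank $N$ satisfying the Slater condition.
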